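# When Least Squares Learns a Stable System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares is the standard way to learn linear dynamics, but it can return an unstable model of a stable system. Existing error bounds rule this out only when the sample size $n$ exceeds the dimension $d$ multiplied by a mixing time. We find the sharp threshold for Gaussian data. One trajectory with $n\ge(1+\varepsilon)d$ transitions suffices, once $n$ exceeds a burn-in that does not depend on $d$. The fitted model need not be correct. The result extends to many trajectories of bounded length, to autoregressions of any fixed order, and, under any fixed ridge penalty, to every ratio $d/n$. Beyond the threshold, the minimum-norm solution is unstable with high probability for $(1+\varepsilon)n\le d\le c\,n\log n$. It becomes stable again for $d\ge C\,n\log n$. The main step reduces stability to the vanishing of a winding number.

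**Keywords:** system identification, dynamic mode decomposition, stability, interpolation, random matrices, Toeplitz operators

## 1 Introduction

The usual way to learn a dynamical system is to regress each observed state on its predecessor and iterate the fitted map. Given $x_0,\dots,x_n\in\mathbb R^d$, one computes
$$
\hat A\in\arg\min_{A}\sum_{t<n}|x_{t+1}-Ax_t|^2 .
$$
If the spectral radius $\rho(\hat A)$ exceeds one, forecasts explode. Nothing in the regression prevents this, and many methods have been designed to repair it. We ask how much data least squares needs to be stable without repair. To our knowledge, this has remained open when $d$ is comparable to $n$.

The available guarantees go through accuracy: a small perturbation of a stable matrix is stable. Consider
$$
x_{t+1}=ax_t+\xi_t,\qquad \xi_t\sim N(0,I_d),\qquad \tau=\frac1{1-a^2}.
$$
The known operator-norm error bounds are at best of order $\sqrt{d/(n\tau)}$, while the stability margin is of order $1/\tau$. This route therefore needs $n$ of order $d\tau$. When the transitions are sampled independently, that many are in fact necessary (Section 4.1).

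We show that along a trajectory the factor $\tau$ disappears. For Gaussian processes with bounded mixing parameters, as $d/n\to\psi\in(0,\infty)$,
$$
\mathbb P\big(\rho(\hat A)<1\big)\ \longrightarrow\
\begin{cases}1,&\psi<1,\\ 0,&\psi>1,\end{cases}\tag{1}
$$
where $\hat A$ is the minimum-norm solution when $\psi>1$. To first order, least squares becomes stable as soon as it becomes unique. For $\psi<1$, the mixing time may even grow as a small power of $d$.

The instability for $\psi>1$ comes from exact interpolation, and any fixed ridge penalty removes it. Further overparameterization also removes it, but only once $d/n$ is of order $\log n$. Our results apply equally to fitted value iteration in reinforcement learning, whose iteration matrix is a multiple of $\hat A^\top$.

The proof never compares $\hat A$ with a true transition matrix. Instability can only be created at the end of a trajectory. In high dimension, the effect of that endpoint is governed by a scalar Toeplitz operator on a half-line. We do not compute its symbol. We show only that the symbol cannot wind around the origin, which makes the operator invertible.

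## 2 Literature Review

One line of work modifies the estimator to enforce stability. The Yule–Walker estimator is always stable (Whittle, 1963). Other methods use data augmentation (Chui and Maciejowski, 1996), regularization (Van Gestel et al., 2001), constraints (Lacy and Bernstein, 2003; Siddiqi, Boots and Gordon, 2007), or projection (Jongeneel, Sutter and Kuhn, 2023). A second line bounds the error of unmodified least squares (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019; Jedra and Proutiere, 2020), which gives the guarantee of order $d\tau$ above. For $d>n$, the minimum-norm solution is known as dynamic mode decomposition (Schmid, 2010; Tu et al., 2014). We use its companion form, as in Rowley et al. (2009).

In reinforcement learning, Perdomo et al. (2023) characterize the success of fitted Q-iteration by a population spectral radius. Several analyses control the empirical iteration by changing the end of each trajectory. Lazaric, Ghavamzadeh and Munos (2012) drop the last successor state, and Che et al. (2024) append a self-loop. We leave the data unchanged.

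Our tools are classical. Locating outlying eigenvalues through a low-rank determinant follows Tao (2013). Gaussian integration by parts combined with concentration is standard for random matrices (Pastur and Shcherbina, 2011). We also use Wiener–Hopf factorization (Böttcher and Silbermann, 1999), the random-direction argument of Sankar, Spielman and Teng (2006), and the pointwise inequality behind the theorem of Lax (1944). The new step is the reduction of stability to a winding number that can be found without solving a limiting equation.

## 3 The Stability Threshold

### 3.1 Environment

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

**Assumption 1.** The process $(x_t)_{t\ge0}$ in $\mathbb R^d$ is centered and Gaussian, and for some $\kappa\ge1$:

(a) For every $t$, the covariance of $(x_0,\dots,x_t)$ is at least $\kappa^{-1}I$.

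(b) $\mathbb E[x_sx_t^\top]=R_{s-t}+\Delta_{st}$, where
$$
\sum_{k\in\mathbb Z}(1+|k|)\|R_k\|\le\kappa,\qquad \sum_{s,t\ge0}(1+s+t)\|\Delta_{st}\|\le\kappa .
$$

The matrices $R_k$ are the stationary autocovariances, and $\Delta$ allows an initial transient. The process need not be Markov, so noisy or partial observations of a linear system are allowed.

We observe $m$ independent copies of $(x_0,\dots,x_\ell)$, giving $n=m\ell$ transitions. Let $X\in\mathbb R^{d\times N}$, with $N=m(\ell+1)$, contain all the states. Let $X_-,X_+\in\mathbb R^{d\times n}$ contain the first and second states of each transition, and let $Y\in\mathbb R^{d\times m}$ contain the terminal states. For $\lambda\ge0$, put
$$
\Gamma=\lambda nI+X_-X_-^\top,\qquad \hat A=X_+X_-^\top\Gamma^\dagger .
$$

### 3.2 Least Squares and Ridge Estimators

Let $S$ be the $N\times N$ shift within each trajectory: $(Sy)_t=y_{t+1}$ for $t<\ell$, and $(Sy)_\ell=0$. For $w\in\mathbb C$, define
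$$
B=I-wS,\qquad M(w)=\lambda nI+XBX^\top,\qquad H(w)=I_m-Y^\top M(w)^{-1}Y .
$$
The next statement separates the contribution of the terminal states.

**Proposition 1.** For $|w|=1$ and $u\in\mathbb C^d$,
$$
\operatorname{Re}\,u^*M(w)u\ \ge\ \lambda n|u|^2+\tfrac12\big|(X_--wX_+)^\top u\big|^2 .\tag{2}
$$
Whenever $M(w)$ is invertible,
$$
\det(\Gamma-wX_-X_+^\top)=\det M(w)\,\det H(w).\tag{3}
$$
If $\Gamma$ is invertible, the left side of (3) equals $\det\Gamma\,\det(I-w\hat A)$.

The factor $\det M$ corresponds to the Yule–Walker estimator and is controlled by (2). Any instability must therefore come from $H$. When $d$ is proportional to $n$, the term $Y^\top M^{-1}Y$ is not a small perturbation. Our main result shows that $H$ stays invertible nonetheless.

**Theorem 2 (Stability).** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put $K=2\kappa/\varepsilon$. Suppose that either

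(i) $d\le(1-\varepsilon)n$ and $\lambda\ge0$, or

(ii) $d\le n/\varepsilon$ and $\lambda\ge\varepsilon$.

If $\ell\ge K^C$, then
$$
\mathbb P\big(\rho(\hat A)\le1-K^{-C}\big)\ \ge\ 1-\exp(-n/K^{C}).
$$
Case (ii) does not require Assumption 1(a).

The required length $\ell$ does not depend on $d$. The data may be one long trajectory or a number of short trajectories proportional to $d$.

The mechanism, made precise in Appendix B, is as follows. The matrix $H(w)$ concentrates near a scalar multiple of the identity. That scalar stays away from zero if the half-line Toeplitz operator with symbol
$$
\sigma(\theta)=1+(1-we^{-i\theta})f(\theta)\tag{4}
$$
has a bounded inverse. Here $f$ is an average of the spectral density against $M(w)^{-1}$. For $|w|\le1$, the factor $1-we^{-i\theta}$ lies in the closed right half-plane, and $f$ lies in a smaller sector. Their product is never negative, so $\sigma$ has winding number zero.

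### 3.3 Interpolating Estimators

When $d>n$ and $\lambda=0$, the fitted map reproduces the trajectory exactly. This regime has a second transition.

**Theorem 3 (Interpolation).** Let Assumption 1 hold, with $m=1$ and $\lambda=0$, and fix $\varepsilon\in(0,1)$. There are $c,C,n_0>0$, depending only on $\kappa$ and $\varepsilon$, such that for $n\ge n_0$:

(i) If $(1+\varepsilon)n\le d\le c\,n\log n$, then $\mathbb P(\rho(\hat A)>1)\ge1-1/n$.

(ii) If $d\ge C\,n\log n$, then $\mathbb P(\rho(\hat A)<1)\ge1-1/n$.

The forecast $\hat Ax_n$ is a weighted sum of past states, with weights $X_-^\dagger x_n$. Up to sign, these weights are also the coefficients of the characteristic polynomial. Their random part has squared norm of order $n/d$, which vanishes as soon as $d/n\to\infty$. Stability requires more: the resulting error must be small at every frequency at once. This costs the factor $\log n$.

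### 3.4 Autoregressions of Higher Order

To fit an autoregression of order $p$, apply least squares to the stacked states $(x_{t+p-1},\dots,x_t)\in\mathbb R^{dp}$, for $0\le t\le\ell$. When it is unique, the solution $\hat A_p$ is the companion matrix of the fitted autoregression. The stacked process violates Assumption 1(a), but the conclusion survives.

**Theorem 4.** Let $(x_t)$ satisfy Assumption 1, and suppose that $dp\le(1-\varepsilon)n$. There is $c=c(\kappa,\varepsilon,p)>0$ such that, for $\ell\ge1/c$,
$$
\mathbb P\big(\rho(\hat A_p)\le1-c\big)\ge1-e^{-cn}.
$$

## 4 Implications for System Identification and Reinforcement Learning

### 4.1 Linear Dynamical Systems

Let $x_{t+1}=Ax_t+\xi_t$, with $\rho(A)<1$ and independent $\xi_t\sim N(0,I)$. Put
$$
\Sigma=\sum_{k\ge0}A^k(A^k)^\top,\qquad \tau=\|\Sigma\| .
$$
Let $x_0\sim N(0,\Sigma_0)$ be independent of the noise, with $I\preceq\Sigma_0\preceq\Sigma$. This includes a stationary start. It also includes a start at zero, after discarding the zero state, which does not affect the estimator. The matrix $A$ need not be normal or diagonalizable.

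**Corollary 5.** Let $m=1$ and $\lambda=0$. There is an absolute constant $c>0$ such that
$$
n-d\ \ge\ 32\,\tau^4n^{1-c}\quad\Longrightarrow\quad \mathbb P\big(\rho(\hat A)<1\big)\ge1-e^{-\sqrt n}.
$$
If $\tau$ stays bounded and $d/n\to\psi\in(0,\infty)$ with $\psi\ne1$, then (1) holds.

For comparison, take $A=aI$ with $0\le a<1$, and sample $n>d$ independent stationary transitions, so that $\ell=1$. Then $(\hat A-aI)/\sqrt{1-a^2}$ belongs to the induced spherical ensemble. In the proportional limit, its eigenvalues fill the disc of radius $\sqrt{d/(n-d)}$ (Fischmann and Forrester, 2011; Fischmann, 2013, for real entries). The estimate is therefore unstable when
$$
\lim n/d<\frac{2}{1-a}.
$$
For $a=0.99$, independent transitions require about $200d$ samples, while a trajectory requires $d+o(d)$.

### 4.2 Fitted Value Iteration

Regard $x_t$ as the feature vector of a state visited by a fixed policy, and let $r\in\mathbb R^n$ contain the rewards. Fitted value iteration with discount $\gamma$ is
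$$
\vartheta_{k+1}=\Gamma^\dagger X_-(r+\gamma X_+^\top\vartheta_k)=\Gamma^\dagger X_-r+\gamma\hat A^\top\vartheta_k .
$$
Theorem 2 applies directly to this recursion.

**Corollary 6.** Under the hypotheses of Theorem 2, with probability at least $1-\exp(-n/K^C)$, fitted value iteration converges geometrically for all rewards, all initial vectors and all $\gamma\in[0,1]$.

The sample requirement does not depend on the horizon $1/(1-\gamma)$.

## 5 Conclusion

For Gaussian trajectory data, the stability threshold of least squares is $n/d=1$. Mixing determines how long each trajectory must be, but it does not multiply the number of samples needed per dimension. Interpolation destroys stability until $d$ reaches order $n\log n$.

We have not determined the optimal powers of $\kappa$ and $\varepsilon$, the width of the transition at $d=n$, or the constant in the second threshold. The proofs also rely on Gaussianity, and we make no claim for other distributions.

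## References

Böttcher, A., and B. Silbermann (1999). *Introduction to Large Truncated Toeplitz Matrices.* Springer.

Che, F., et al. (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML.*

Chui, N., and J. Maciejowski (1996). Realization of stable models with subspace methods. *Automatica.*

Fischmann, J. (2013). *Eigenvalue Distributions on a Single Ring.* PhD thesis, Queen Mary University of London.

Fischmann, J., and P. Forrester (2011). One-component plasma on a spherical annulus and a random matrix ensemble. *J. Stat. Mech.*

Jedra, Y., and A. Proutiere (2020). Finite-time identification of stable linear systems: Optimality of the least-squares estimator. *CDC.*

Jongeneel, W., T. Sutter, and D. Kuhn (2023). Efficient learning of a linear dynamical system with stability guarantees. *IEEE Trans. Automat. Control.*

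Lacy, S., and D. Bernstein (2003). Subspace identification with guaranteed stability using constrained optimization. *IEEE Trans. Automat. Control.*

Lax, P. (1944). Proof of a conjecture of P. Erdős on the derivative of a polynomial. *Bull. Amer. Math. Soc.*

Lazaric, A., M. Ghavamzadeh, and R. Munos (2012). Finite-sample analysis of least-squares policy iteration. *JMLR.*

Pastur, L., and M. Shcherbina (2011). *Eigenvalue Distribution of Large Random Matrices.* AMS.

Perdomo, J., A. Krishnamurthy, P. Bartlett, and S. Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. *JMLR.*

Rowley, C., I. Mezić, S. Bagheri, P. Schlatter, and D. Henningson (2009). Spectral analysis of nonlinear flows. *J. Fluid Mech.*

Sankar, A., D. Spielman, and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*

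Sarkar, T., and A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML.*

Schmid, P. (2010). Dynamic mode decomposition of numerical and experimental data. *J. Fluid Mech.*

Siddiqi, S., B. Boots, and G. Gordon (2007). A constraint generation approach to learning stable linear dynamical systems. *NeurIPS.*

Simchowitz, M., H. Mania, S. Tu, M. Jordan, and B. Recht (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *COLT.*

Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Related Fields.*

Tu, J., C. Rowley, D. Luchtenburg, S. Brunton, and J. N. Kutz (2014). On dynamic mode decomposition: Theory and applications. *J. Comput. Dyn.*

Van Gestel, T., J. Suykens, P. Van Dooren, and B. De Moor (2001). Identification of stable models in subspace identification by using regularization. *IEEE Trans. Automat. Control.*

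Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika.*

## Appendix A. Preliminaries on Random Matrices and Toeplitz Operators

In Appendices A and B, $K\ge\max(2,\kappa)$, and $c,C$ denote absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le K^Cb$, and $O(b)$ for a quantity of norm $\lesssim b$.

### A.1 Covariances and Singular Values

For columns $s,t$ of $X$, put $a_{st}=\|\mathbb E[x_sx_t^\top]\|$. This symmetric matrix has row sums at most $2\kappa$, so $\|(a_{st})\|\le2\kappa$. Hence the covariance of $X$ is at most $2\kappa I$. Gaussian comparison and concentration give
$$
\mathbb P\Big(\|X\|>\sqrt{2\kappa}\,(\sqrt d+\sqrt N+t)\Big)\le e^{-t^2/2}.\tag{A.1}
$$
Under Assumption 1(a), we may write
$$
X=\kappa^{-1/2}W+X',\tag{A.2}
$$
where $W$ has independent standard Gaussian entries and $X'$ is an independent centered Gaussian matrix.

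The spectral density $F(\theta)=\sum_kR_ke^{-ik\theta}$ is the limit of the covariances of $L^{-1/2}\sum_{t<L}x_te^{-it\theta}$. Thus $0\preceq F\preceq\kappa I$, and $F\succeq\kappa^{-1}I$ under Assumption 1(a).

**Lemma A.1.** Let $V$ be a real $a\times b$ standard Gaussian matrix plus an independent real matrix, where $a\ge b$. Put $k=a-b+1$. Then
$$
\mathbb P\big(s_{\min}(V)\le ck/\sqrt a\big)\le e^{-k}.
$$

*Proof.* Condition on the added matrix. For a fixed unit vector $v$, the quantity $Q(v)=1/(v^\top(V^\top V)^{-1}v)$ is the squared distance from $Vv$ to $V(v^\perp)$. Given the restriction of $V$ to $v^\perp$, it is noncentral $\chi^2_k$. Bounding the Gaussian density by its maximum gives $\mathbb P(Q(v)\le tk)\le(et)^{k/2}$.

Now let $v=g/|g|$ for an independent standard Gaussian $g$. Let $v_0$ be a bottom right singular vector of $V$. With conditional probability at least $e^{-Ck}$, we have $\langle g,v_0\rangle^2\ge k$ while the rest of $g$ has squared norm at most $2b$. In that case $\langle v,v_0\rangle^2\ge k/(3a)$, so $Q(v)\le3a\,s_{\min}(V)^2/k$. Therefore
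$$
\mathbb P(s_{\min}(V)\le x)\le e^{Ck}(3eax^2/k^2)^{k/2}.
$$
Take $x=ck/\sqrt a$. ∎

### A.2 Localized Integration by Parts

Let $\nu\ge1$, let $\mathcal G\subset\mathbb R^{d\times N}$ be compact, and let $r\gtrsim\sqrt\nu$. Using the Frobenius distance, define
$$
\chi(X)=\big(1-\operatorname{dist}(X,\mathcal G)/r\big)_+,\qquad \bar g=\mathbb E[\chi g].
$$
A bar always denotes this localized mean.

Suppose a scalar function $g$ is smooth near the support of $\chi$, and satisfies $|g|\lesssim L$ and $|\nabla g|\lesssim L\nu^{-1/2}$ on that support. Then $\chi g$, extended by zero, is globally Lipschitz with constant $\lesssim L\nu^{-1/2}$. Gaussian concentration gives
$$
\operatorname{Var}(\chi g)\lesssim L^2/\nu,\qquad
\mathbb P(|\chi g-\bar g|>t)\le4\exp\Big(-\frac{\nu t^2}{K^CL^2}\Big).\tag{A.3}
$$
Write $\partial_Z$ for the derivative with respect to $X$ in direction $Z$.

**Lemma A.2.** Suppose that $\mathbb P(X\notin\mathcal G)\lesssim\nu^{-1/2}$. Let $u\in\mathbb C^d$, $q\in\mathbb C^N$, $G\in\mathbb C^{d\times d}$ and $J\in\mathbb C^{d\times N}$ be smooth functions of $X$ near the support of $\chi$. Suppose that on that support
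$$
\partial_Zu=GZq-JZ^\top u,
$$
$$
|u|\lesssim\nu^{-1/2},\qquad |q|+\|J\|_F+\|G\|_1\lesssim1,\qquad \|\partial_ZG\|_1\lesssim\nu^{-1/2}\|Z\|_F .
$$
Then
$$
\mathbb E[\chi X^\top u]=D\bar q+O(\nu^{-1/2}),\qquad D=\mathbb E[X^\top\bar GX].
$$

*Proof.* Fix a unit vector $\phi\in\mathbb C^N$, and let $Z$ be an independent copy of $X$. Gaussian integration by parts gives
$$
\mathbb E[\chi\phi^\top X^\top u]
=\mathbb E[\chi\phi^\top Z^\top GZq]-\mathbb E[\chi(Z\phi)^\top JZ^\top u]+\mathbb E[(\partial_Z\chi)\,u^\top Z\phi].
$$
The last term is $O(\nu^{-1})$ by Cauchy–Schwarz.

For the middle term, row $t$ of $\mathbb E_Z[(Z^\top u)(Z\phi)^\top]$ has norm at most $|u|\sum_sa_{ts}|\phi_s|$. This matrix thus has Frobenius norm at most $2\kappa|u|$. Since $\|J\|_F\lesssim1$, the middle term is $O(\nu^{-1/2})$.

For the first term, put $D(G)=\mathbb E_Z[Z^\top GZ]$. Its entries are $\operatorname{tr}(G\,\mathbb E[x_tx_s^\top])$, so $\|D(G)\|\lesssim1$. Replacing $\chi$ by $\chi^2$ costs $O(\mathbb P(X\notin\mathcal G))$. Next,
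$$
\mathbb E[\phi^\top D(\chi G)\,\chi q]-\phi^\top D\bar q=\mathbb E[\phi^\top D(\chi G-\bar G)\,\chi q].
$$
By (A.3), entry $(s,t)$ of $D(\chi G-\bar G)$ has $L^2$ norm $\lesssim a_{st}\nu^{-1/2}$. Minkowski's inequality gives
$$
\mathbb E\big|D(\chi G-\bar G)^\top\phi\big|^2\lesssim\nu^{-1}\sum_t\Big(\sum_sa_{st}|\phi_s|\Big)^2\lesssim\nu^{-1}.
$$
Use $|\chi q|\lesssim1$ and take the supremum over $\phi$. ∎

For a symbol $\sigma$, let $T(\sigma)_{st}=\frac1{2\pi}\int e^{i(t-s)\theta}\sigma(\theta)\,d\theta$. The matrix $D$ has one diagonal block per trajectory and is zero elsewhere. Each block has the form
$$
T(f)+E,\qquad f(\theta)=\operatorname{tr}(\bar GF(\theta)),\qquad E_{st}=\operatorname{tr}(\bar G\Delta_{ts}).\tag{A.4}
$$
Write $f_k$ for the Fourier coefficients of $f$. Assumption 1(b) and $\|\bar G\|_1\lesssim1$ give
$$
\sum_k(1+|k|)|f_k|\lesssim1,\qquad \sum_{s,t}(1+s+t)|E_{st}|\lesssim1.\tag{A.5}
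$$

### A.3 Toeplitz Operators on a Half-Line

**Lemma A.3.** Suppose that $|\sigma|$, $1/|\sigma|$ and the Lipschitz constant of $\sigma$ are all $\lesssim1$. Suppose also that $\sigma=e^{\alpha+i\beta}$, where $\alpha,\beta$ are real, continuous and $2\pi$-periodic, with $|\beta|\le4$. Then $T(\sigma)$ is invertible on the square-summable sequences of any half-line, and its inverse has norm $\lesssim1$.

*Proof.* Let $\mathcal H$ be the conjugate-function operator. Put $l=\alpha+i\beta$ and $\sigma_\pm=\exp\big(\frac12(l\pm i\mathcal Hl)\big)$, so that $\sigma=\sigma_+\sigma_-$. Since $l$ is Lipschitz, these factors are continuous. The functions $\sigma_+^{\pm1}$ have only nonnegative frequencies, and $\sigma_-^{\pm1}$ have only nonpositive frequencies.

Hence $T(\sigma)$ is the product of $T(\sigma_+)$ and $T(\sigma_-)$, in an order determined by the half-line. The factors have inverses $T(1/\sigma_\pm)$.

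It remains to bound $|\sigma_\pm|=\exp\big(\frac12(\alpha\mp\mathcal H\beta)\big)$ from below. We have $|\alpha|\le C\log K$. The function $\beta$ has Lipschitz constant at most $K^C$, so
$$
|\mathcal H\beta|\le C\int_0^\pi\min(K^Ct,8)\,\frac{dt}t\le C\log K .
$$
Thus $1/|\sigma_\pm|\lesssim1$. ∎

## Appendix B. Proof of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Put $y=X^\top u$. For $|w|=1$, on each trajectory,
$$
2\operatorname{Re}\,y^*By=\sum_{t<\ell}|y_t-wy_{t+1}|^2+|y_0|^2+|y_\ell|^2 .
$$
This gives (2). Since $\Gamma-wX_-X_+^\top=M(w)-YY^\top$, the matrix determinant lemma gives (3). If $\Gamma$ is invertible, then $\Gamma-wX_-X_+^\top=\Gamma(I-w\hat A^\top)$. ∎

We first show that a lower bound on the right side of (2) is enough for stability.

**Proposition B.1.** Let Assumption 1(b) hold, with $K\ge\max(2,\kappa)$ and $d\le Kn$. Suppose that, with probability at least $1-e^{-n/K}$,
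$$
\lambda n+\big|(X_--wX_+)^\top u\big|^2\ge n/K\quad\text{for all }|w|=1\text{ and all unit }u\in\mathbb C^d.\tag{B.1}
$$
If $\ell\ge K^C$, then $\rho(\hat A)\le1-K^{-C}$ with probability at least $1-\exp(-n/K^C)$.

*Proof.* **Step 1: Localization.** Let $\mathcal G$ be the set on which (B.1) holds and $\|X\|\le CK\sqrt n$. By (A.1), $\mathbb P(X\notin\mathcal G)\le2e^{-n/K}$.

On $\mathcal G$, inequality (2) shows that the Hermitian part of $M(w)$ is at least $n/(2K)$ for $|w|=1$. Since $M$ is affine in $w$, the same holds for $|w|\le1$.

Define $\chi$ with $\nu=n$ and $r=K^{-C}\sqrt n$, and put $\delta=K^{-C}$. For $C$ large enough, on the support of $\chi$ and for $|w|\le1+\delta$,
$$
\|X\|\lesssim\sqrt n,\qquad \operatorname{Re}\,v^*Mv\ge\frac{n}{4K}|v|^2,\qquad |\operatorname{Im}\,v^*Mv|\lesssim n|v|^2\quad(v\in\mathbb C^d).\tag{B.2}
$$
In particular, $G=M^{-1}$ exists and $\|G\|\lesssim1/n$. Fix such a $w$.

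**Step 2: An equation for the mean.** Let $e\in\mathbb R^N$ select the terminal state of the first trajectory. Put
$$
u=GXe,\qquad q=e-BX^\top u,\qquad J=GXB .
$$
Since $e^\top B=e^\top$, we have $e^\top q=H_{11}$. Differentiation gives
$$
\partial_ZG=-G(ZBX^\top+XBZ^\top)G,\qquad \partial_Zu=GZq-JZ^\top u .
$$
The bounds required by Lemma A.2 follow from (B.2) and $d\le Kn$. We also have $\bar q=(\mathbb E\chi)e-B\,\mathbb E[\chi X^\top u]$. The lemma therefore yields
$$
(I+BD)\bar q=e+O(n^{-1/2}).\tag{B.3}
$$
Both $B$ and $D$ are block diagonal. From now on we restrict (B.3) to the first trajectory.

**Step 3: The winding number.** For any $v\in\mathbb C^d$, we have $v^*Gv=(Gv)^*M^*(Gv)$. By (B.2), this number lies in the convex cone
$$
\mathcal C=\{z:|\arg z|\le\pi/2-\eta\}\cup\{0\},\qquad \eta\gtrsim1 .
$$
Since $F(\theta)\succeq0$ and $\chi\ge0$, the function $f$ in (A.4) also takes values in $\mathcal C$.

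Define $\sigma$ by (4). If $|w|\le1$, then $1-we^{-i\theta}$ has nonnegative real part. Thus $(1-we^{-i\theta})f(\theta)$ is zero or has argument at most $\pi-\eta$ in absolute value. It follows that $|\sigma|\ge\sin\eta$ and that $\sigma$ avoids the negative real axis.

If $1<|w|\le1+\delta$, keep $f$ fixed and replace $w$ by $w/|w|$ in (4). The preceding argument applies to the new symbol, which differs from $\sigma$ by at most $\delta\|f\|_\infty$. Decrease $\delta$, keeping $\delta\gtrsim1$, until this difference is at most $\frac12\sin\eta$.

In both cases $|\sigma|\gtrsim1$, and $\sigma$ has a continuous periodic argument bounded by $\pi+\pi/6<4$. Together with (A.5), this verifies the hypotheses of Lemma A.3.

**Step 4: Passing to the half-line.** Extend $\bar q$ by zero to $\{t\in\mathbb Z:t\le\ell\}$. Let $\mathbf T=T(f)$ on this half-line, and let $\mathbf B$ be the corresponding extension of $B$. Let $\omega$ denote multiplication by $(t/\ell)_+$, and put $v=\omega\bar q$.

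By (A.5), the operator $\omega BE$ and the commutator of $\omega$ with $\mathbf T$ have norm $\lesssim1/\ell$. The same bound holds for the commutator of $\omega$ with $\mathbf B$. Multiply (B.3) by $\omega$, which vanishes at negative times, and commute. Since $n\ge\ell$, we obtain on the whole half-line
$$
(I+\mathbf B\mathbf T)v=e+O(\ell^{-1/2}).\tag{B.4}
$$

For $s<\ell$ and $t\le\ell$, entry $(s,t)$ of $I+\mathbf B\mathbf T$ is exactly $T(\sigma)_{st}$. In the rows $s<\ell$ of (B.4), move the column $t=\ell$ to the right side. That column has norm at most $\|\sigma\|_\infty$. Lemma A.3 on $\{t<\ell\}$ then gives
$$
|v|\lesssim|v_\ell|+\ell^{-1/2}.
$$
Taking norms in (B.4) also gives $1\lesssim|v|+\ell^{-1/2}$. Hence, if $\ell\ge K^C$, the number
$$
h(w):=\mathbb E[\chi H_{11}(w)]=v_\ell
$$
satisfies $|h(w)|\ge h_0$, where $h_0\gtrsim1$ does not depend on $w$.

**Step 5: Concentration.** Permuting trajectories, or changing the sign of one trajectory, preserves $M$, $\chi$ and the law of $X$. Therefore $\mathbb E[\chi H(w)]=h(w)I_m$.

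For unit vectors $a,b\in\mathbb C^m$, (B.2) shows that $a^*Hb$ has size $\lesssim1$ and gradient $\lesssim n^{-1/2}$ on the support of $\chi$. Apply (A.3) to all pairs from a $1/4$-net of the unit sphere:
$$
\mathbb P\big(\|\chi H(w)-h(w)I\|>h_0/4\big)\le\exp(Cm-n/K^C).
$$
Because $m=n/\ell$, the term $Cm$ is absorbed once $\ell$ exceeds a large enough power of $K$.

On $\mathcal G$, we have $\|\partial_wH\|\lesssim1$. Take a union bound over a net of $K^C$ points in the disc $|w|\le1+\delta$. With the stated probability, $s_{\min}(H(w))\ge h_0/2$ throughout this disc. On that event, (3) at $w=0$ shows that $\Gamma$ is invertible. Then (3) shows that $\det(I-w\hat A)$ has no zero in the disc. Thus $\rho(\hat A)<1/(1+\delta)$. ∎

*Proof of Theorem 2.* In case (ii), (B.1) holds surely. In case (i), it suffices to verify (B.1) with $K$ replaced by a fixed power of $K$.

Fix $w=e^{i\varphi}$. On one trajectory, put $r_t=y_t-wy_{t+1}$ and
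$$
(L_\varphi y)_t=r_t-w^{-1}r_{t+1}=y_t-2\cos\varphi\;y_{t+1}+y_{t+2},\qquad 0\le t\le\ell-2.\tag{B.5}
$$
The matrix $L_\varphi$ is real, and $|L_\varphi y|\le2|r|$. Deleting its first and last columns leaves a symmetric tridiagonal matrix with eigenvalues $2\cos(\pi j/\ell)-2\cos\varphi$, for $1\le j<\ell$. For $\zeta>0$, at most $C\sqrt\zeta\,\ell+1$ of these lie in $[-\zeta,\zeta]$. So, when $\ell\ge8/\varepsilon$, at least $(1-\varepsilon/2)\ell$ singular values of $L_\varphi$ exceed $c\varepsilon^2$.

Collect the corresponding right singular vectors from all trajectories in a real matrix $U$. It has $n'$ orthonormal columns, where $(1-\varepsilon/2)n\le n'\le n$. For every $u\in\mathbb C^d$,
$$
\big|(X_--wX_+)^\top u\big|\ge c\varepsilon^2\,|U^\top X^\top u| .
$$
Since $n'-d\ge\varepsilon n/2$, (A.2) and Lemma A.1 give $s_{\min}(U^\top X^\top)\ge c\varepsilon\sqrt{n/\kappa}$, except with probability $e^{-\varepsilon n/2}$.

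This proves the required bound for fixed $w$. By (A.1), a net of $K^C$ points makes it uniform on the unit circle. Proposition B.1 now applies. ∎

## Appendix C. Proof of Theorem 3

In this appendix, all constants may depend on $\kappa$ and $\varepsilon$, and $n$ is large. Almost surely, $X_-$ has full column rank. Put $b=X_-^\dagger x_n$. The matrix $X_-^\dagger X_+$ is the companion matrix with last column $b$, so
$$
P(w):=\det(I-w\hat A)=1-\sum_{j=1}^nb_{n-j}w^j .
$$

### C.1 Instability

Write $P(w)=\sum_{j=0}^nP_jw^j$, and define
$$
U(\theta)=\sum_j\frac jnP_je^{ij\theta},\qquad V(\theta)=\sum_j\Big(1-\frac jn\Big)P_je^{ij\theta}.
$$
If $\rho(\hat A)\le1$, every zero $z_i$ of $P$ has $|z_i|\ge1$. Then, for $|w|=1$ with $P(w)\ne0$,
$$
\operatorname{Re}\frac{wP'(w)}{P(w)}=\sum_i\operatorname{Re}\frac{w}{w-z_i}\le\frac n2 .
$$
This inequality is equivalent to $|U|\le|V|$, which extends to the whole circle by continuity. It therefore suffices to find one frequency with $|U|>|V|$.

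By (A.1) and Lemma A.1, all singular values of $X_-$ lie in $[c\sqrt d,C\sqrt d]$, except with probability $e^{-cn}$. By (A.2), $x_n=x'+\kappa^{-1/2}z$, with $z$ standard Gaussian and independent of $(X_-,x')$. Also $|x'|\le C\sqrt d$, except with probability $e^{-cn}$.

Given such a pair $(X_-,x')$, the vector $b$ is Gaussian. Its mean has norm at most $C$, and its covariance lies between $(c/d)I$ and $(C/d)I$. We can thus write
$$
b=b'+s\,n^{-1/2}g,\qquad s^2=c\,n/d,
$$
with $g$ standard Gaussian and independent of $b'$. Moreover $|b'|\le C$, except with probability $e^{-cn}$. Condition on such a $b'$, and let $U_0,V_0$ be the conditional means of $U,V$.

Put $k=\lceil n^{1/4}\rceil$. Divide $[\pi/4,3\pi/4]$ into $4k$ equal intervals and keep every second one. Parseval's identity gives $\int(|U_0|^2+|V_0|^2)\le C$. Hence at least $k$ of the retained intervals contain a point where $|U_0|+|V_0|\le C$. Choose such points $\theta_1,\dots,\theta_k$. They are at least $\pi/(8k)$ apart.

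Consider the $4k$ real and imaginary parts of $(U-U_0)/s$ and $(V-V_0)/s$ at these points. By summation by parts, their covariance differs entrywise by $O(k/n)$ from a direct sum of copies of
$$
\frac12\begin{pmatrix}1/3&1/6\\1/6&1/3\end{pmatrix}.
$$
This block has eigenvalues $1/12$ and $1/4$. Since $k^2/n\to0$, the covariance lies between $I/16$ and $I$. Write the vector as $z_1/4+z_2$, where $z_1$ is standard Gaussian and $z_2$ is an independent Gaussian with covariance at most $I$.

Except with probability $e^{-ck}$, we have $|z_2|^2\le16k$. Given such a $z_2$, the pairs $(U(\theta_i),V(\theta_i))$ are independent Gaussians in $\mathbb R^4$ with covariance $(s/4)^2I$. At least half of them have mean of norm at most $C$.

Each of these pairs falls in the unit ball around $(U,V)=(2,0)$ with probability at least $\exp(-Cd/n)$. On that ball, $|U|>|V|$. If $d\le c\,n\log n$ with $c$ small, this probability is at least $n^{-1/8}$. The probability that all of them miss the ball is at most $\exp(-n^{1/8}/2)$. Adding the exceptional probabilities proves (i). ∎

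### C.2 Stability

Here $N=n+1$. Let $\mathcal G$ be the set on which all $N$ singular values of $X$ lie in $[c_1\sqrt d,C_1\sqrt d]$. By (A.1) and Lemma A.1, suitable constants give $\mathbb P(X\notin\mathcal G)\le2e^{-d/2}$. Define $\chi$ with $\nu=d$ and $r=c_1\sqrt d/2$.

Let $e$ be the last coordinate vector, and put
$$
J=X(X^\top X)^{-1},\quad u=Je,\quad q=d(X^\top X)^{-1}e,\quad G=(I-JX^\top)/d .
$$
By block inversion, $q=q_n(-b,1)$ with $q_n>0$. So $Q(w)=\sum_{j=0}^nq_{n-j}w^j$ has the same zeros as $P$.

We have $X^\top u=e$ and $\partial_Zu=GZq-JZ^\top u$. The singular value bounds give the remaining hypotheses of Lemma A.2. Hence
$$
D\bar q=e+O(d^{-1/2}).\tag{C.1}
$$
The matrix $\bar G$ is real and positive semidefinite, with trace in $[1/2,1]$. Thus $D\succeq(2\kappa)^{-1}I$. The symbol $f$ in (A.4) is real and even, with values in $[(2\kappa)^{-1},\kappa]$.

Let $l_j$ be the Fourier coefficients of $\log f$. Define $(g_t)_{t\le n}$ by
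$$
\Psi(w)=\sum_{j\ge0}g_{n-j}w^j=\exp\Big(-l_0-\sum_{j\ge1}l_jw^j\Big).
$$
On the unit circle, $f\Psi=\exp(\sum_{j\ge1}l_jw^{-j})$ has constant term one and no positive powers. Hence $T(f)g=e$ on $\{t\le n\}$. On the circle we also have
$$
|\Psi|=(e^{l_0}f)^{-1/2}\in[1/\kappa,2\kappa].
$$
Since $\Psi$ has no zeros, $|\Psi|\ge1/\kappa$ on the closed disc.

The derivative of $\log f$ is bounded, so $\Psi'$ is bounded in $L^2$ of the circle. That is,
$$
\sum_{j\ge0}(1+j)^2g_{n-j}^2\le C .
$$
Let $g^0$ be the restriction of $g$ to $0\le t\le n$. The discarded tail has Euclidean norm $O(1/n)$, and its absolute values sum to $O(n^{-1/2})$. For $0\le t\le n$,
$$
|g_t|\le \frac{C}{1+n-t}\le \frac{C(1+t)}n ,
$$
so (A.5) gives $Eg^0=O(1/n)$. Therefore $Dg^0=e+O(1/n)$. Comparing with (C.1) gives $|\bar q-g^0|\le C(d^{-1/2}+1/n)$. By Cauchy–Schwarz,
$$
\sup_{|w|\le1}|\bar Q(w)-\Psi(w)|\le C\big(\sqrt{n/d}+n^{-1/2}\big)\le\frac1{4\kappa}.
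$$

For fixed $|w|=1$, (A.3) applies to $Q(w)$ with $L=\sqrt n$. By Bernstein's inequality, the supremum of a polynomial of degree at most $n$ on the disc is at most twice its maximum over $8n$ equally spaced points of the circle. Hence
$$
\mathbb P\Big(\sup_{|w|\le1}|\chi Q(w)-\bar Q(w)|>\frac1{4\kappa}\Big)\le32n\,e^{-cd/n}.
$$
For $d\ge Cn\log n$, it follows that $|Q|\ge1/(2\kappa)$ on the closed disc with probability at least $1-1/n$. This proves (ii). ∎

## Appendix D. Proof of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Constants may depend on $\kappa$, $\varepsilon$ and $p$. The stacked process satisfies Assumption 1(b) with constant $p^3\kappa$. Let $X$ now denote its data matrix. By Proposition B.1 and (B.5), it suffices to show that, except with probability $e^{-cn}$,
$$
|L_\varphi X^\top u|\ge c\sqrt n\quad\text{for all }\varphi\text{ and all unit }u .
$$
Here $L_\varphi$ acts on each trajectory. Since $L_\varphi X^\top$ is real, we may take $u\in\mathbb R^{dp}$.

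Fix $u$ and $\varphi$. Identify $u$ with $d$ polynomials $u_1,\dots,u_d$ of degree less than $p$, one for each coordinate of the original process. Apply (A.2) to that process. On each trajectory, the contribution of $\kappa^{-1/2}W$ to $L_\varphi X^\top u$ is a stationary Gaussian sequence with spectral density
$$
\kappa^{-1}\,|1-2z\cos\varphi+z^2|^2\sum_i|u_i(z)|^2,\qquad z=e^{i\theta}.
$$

We bound the geometric mean of this density over the circle. The quadratic factor has its roots on the circle, so its geometric mean is one. By Mahler's inequality, the geometric mean of $|u_i(z)|^2$ is at least $4^{-p}$ times the squared norm of the coefficients of $u_i$. Geometric means are superadditive. Thus the density has geometric mean at least $4^{-p}/\kappa$.

By the Szegő–Kolmogorov formula, each term of the sequence has conditional variance at least $4^{-p}/\kappa$ given its predecessors. Put $n'=m(\ell-1)$. The density of $L_\varphi X^\top u$ on $\mathbb R^{n'}$ is then at most $C^{n'}$, so
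$$
\mathbb P\big(|L_\varphi X^\top u|\le2t\sqrt n\big)\le(Ct)^{n'}.
$$

On the event $\|X\|\le C\sqrt n$, a net of at most $(C/t)^{dp+1}$ pairs $(u,\varphi)$ approximates every such vector to within $t\sqrt n$. For large $\ell$, we have $n'-dp-1\ge\varepsilon n/4$. The union bound is at most $C^nt^{\varepsilon n/4}$, which is below $e^{-n}$ for a small constant $t$. Together with (A.1), this gives the required bound. ∎

*Proof of Corollary 5.* The matrix $A_0=\Sigma^{-1/2}A\Sigma^{1/2}$ satisfies $A_0A_0^\top=I-\Sigma^{-1}$. Hence $\|A_0\|\le\varrho:=1-1/(2\tau)$. We have
$$
R_k=R_{-k}^\top=A^k\Sigma\quad(k\ge0),\qquad \Delta_{st}=-A^s(\Sigma-\Sigma_0)(A^t)^\top .
$$
Therefore $\|R_k\|\le\tau\varrho^{|k|}$ and $\|\Delta_{st}\|\le\tau\varrho^{s+t}$. Both sums in Assumption 1(b) are at most $16\tau^4$.

The map $(x_0,\dots,x_t)\mapsto(x_0,\xi_0,\dots,\xi_{t-1})$ is invertible, has norm at most $1+\|A\|\le2\sqrt\tau$, and produces a vector with covariance at least $I$. So the covariance of $(x_0,\dots,x_t)$ is at least $I/(4\tau)$. Assumption 1 thus holds with $\kappa=16\tau^4$.

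Apply Theorem 2 with $\varepsilon=(n-d)/n$, and take $c=1/(2C)$. The hypothesis gives $K\le n^c$, so $K^C\le\sqrt n$, which proves the first claim. For bounded $\tau$, that claim and Theorem 3(i) give (1). ∎
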